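\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate,cite}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}
\newenvironment{Proof}{\noindent{\em Proof:\/}}{\hfill $\Box$\par}
\DeclareMathOperator{\sgn}{sgn}

\title{Fully Distributed Nash Equilibrium Seeking in Asymptotically Minimum Time
for Strongly Monotone Games of Integrator Chains with Bounded Controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how fast integrator chains with bounded inputs can reach the Nash equilibrium of a strongly monotone game with Lipschitz gradients. The players communicate over a strongly connected digraph and may evaluate their own gradients at estimated action profiles. Ye, Ding and Xu gave a fully distributed strategy for this setting and proved asymptotic convergence. Let $T^*$ be the minimum time needed by a central planner who knows the equilibrium. For players of order $m\ge2$ that start at rest, the time taken by that strategy is at least of order $(T^*)^m$. Under the same assumptions, a fully distributed strategy is given here that reaches any fixed accuracy, from every initial state, within
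$T^*+O\big((T^*)^{1-2/m}(\ln T^*)^{2/m}\big)$ as $T^*\to\infty$.
For $m\ge3$ and at least three players, the order of the second term is optimal in the worst case among all deterministic strategies, centralized or not, that evaluate gradients at a bounded rate. The main tool is a rule that lets a player wait for its target while losing little time against all possible targets at once.
\end{abstract}

\section{Introduction}

In distributed Nash equilibrium seeking, players have to reach an equilibrium while exchanging information only with their neighbors \cite{YeHu17}. When the players are physical systems, both their dynamics and the limits of their actuators matter. Multi-integrator players were treated in \cite{Romano,Bianchi}, bounded inputs in \cite{Ye21,Ai}, and gains that need no global information in \cite{YeHu21,Bianchi}. Ye, Ding and Xu \cite{YDX} met these requirements together. Their main theorem states that integrator chains with bounded inputs converge asymptotically, under a fully distributed strategy, in every strongly monotone Lipschitz game over a strongly connected digraph. Later work addressed uncertain nonlinear players on switching networks \cite{Huang} and merely monotone games \cite{Ding}.

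The theorem of \cite{YDX} does not bound the convergence time. Fixed-time and prescribed-time strategies \cite{Poveda,Feng,Mudrik} do, but a settling time that is the same for all initial states is incompatible with an input bound. Finite-time convergence with bounded gradient dynamics was obtained in \cite{Fang}. Under an input bound, the natural benchmark is the minimum time $T^*$ in which a planner who knows the equilibrium can bring all the players to rest there. We know of no distributed strategy for high-order players that has been shown to attain this benchmark, even to leading order.

The difficulty is that a moving player cannot pause while the network computes. If a player of order $m\geq3$ coasts or brakes for a time $\delta$, its arrival can be postponed by an amount of order $\delta^{1/m}(T^*)^{1-1/m}$. Control toward a target that is revealed later has been studied through Hamilton--Jacobi equations \cite{Qi} and trajectory optimization \cite{Elango}. These works concentrate on formulations and numerical methods. The present problem calls for a bound that is uniform over all states and all targets.

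This paper keeps the assumptions of \cite{YDX}, including the evaluation of gradients at estimated profiles, and strengthens the conclusion. The contributions are as follows.
\begin{enumerate}[i)]
\item For players of order at most $m$, where $m\ge2$, a fully distributed strategy reaches any fixed accuracy within $T^*+O((T^*)^{1-2/m}(\ln T^*)^{2/m})$, and converges exponentially afterwards (Theorem \ref{th1}). The strategy of \cite{YDX} can need a time of order at least $(T^*)^m$ (Corollary \ref{cor1}).
\item For $m\geq 3$ and at least three players, the order of the second term, logarithm included, cannot be reduced by any deterministic strategy that evaluates gradients at a bounded rate (Theorem \ref{th2}).
\item Both results rest on a sharp estimate for one chain of order $m\geq2$. If its target is revealed at time $\delta$ and the minimum time is $T\gg\delta$, the unavoidable worst-case loss has order $\delta^{2/m}T^{1-2/m}$. An explicit constant input attains this order (Lemmas \ref{lem3} and \ref{lem4}).
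\end{enumerate}

\section{Problem Statement}

Let $\mathcal V=\{1,\dots,N\}$, $N\ge2$, be the set of players. Player $i$ has order $m_i\geq1$, state $x_i\in\mathbb R^{m_i}$ and action $y_i=x_{i1}$, with
\begin{equation}\label{plant}
\dot x_{ik}=x_{i(k+1)}\quad(k<m_i),\qquad \dot x_{im_i}=u_i,\qquad |u_i|\le U_i,
\end{equation}
where $U_i>0$. It wishes to minimize $f_i(\mathbf y)$, $\mathbf y=[y_1,\dots,y_N]^T$, over $y_i$. As in \cite{YDX}, it measures $x_i$, can evaluate $\nabla_if_i=\partial f_i/\partial y_i$ at any point, stores vectors indexed by $\mathcal V$, and receives data from its in-neighbors in a digraph $\mathcal G$. Write $F=[\nabla_1f_1,\dots,\nabla_Nf_N]^T$.

\begin{Definition}
A profile $\mathbf y^*$ is a Nash equilibrium if, for each $i$, $y_i^*$ minimizes $f_i$ over $y_i$ when the other actions are held at their values in $\mathbf y^*$.
\end{Definition}

The following assumptions are those of \cite{YDX}.

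\begin{Assumption}\label{a1}
Each $f_i$ is continuously differentiable, and $F$ is globally Lipschitz with some constant $l$.
\end{Assumption}
\begin{Assumption}\label{a2}
There is $\omega>0$ with $(\mathbf y-\mathbf z)^T(F(\mathbf y)-F(\mathbf z))\ge\omega\|\mathbf y-\mathbf z\|^2$ for all $\mathbf y,\mathbf z\in\mathbb R^N$.
\end{Assumption}
\begin{Assumption}\label{a3}
Every player can be reached from every other one along a directed path of $\mathcal G$.
\end{Assumption}

By Assumptions \ref{a1}--\ref{a2}, the map $\mathbf z\mapsto\mathbf z-(\omega/l^2)F(\mathbf z)$ is a contraction and each $f_i$ is convex in $y_i$. Hence $F$ has exactly one zero $\mathbf y^*$, which is the only Nash equilibrium, and $\|\mathbf z-\mathbf y^*\|\le\|F(\mathbf z)\|/\omega$ for all $\mathbf z$. The diameter of $\mathcal G$ is denoted by $D$. The players do not know $l$, $\omega$ or $D$.

A player is \emph{at rest at} $y$ if its state is $[y,0,\dots,0]^T$. Let $x_i^*$ be the state of rest at $y_i^*$, and let $T_i(x,y)$ be the least time in which \eqref{plant} can be steered from $x$ to rest at $y$.

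\begin{Definition}
The minimum times and the settling time for accuracy $\varepsilon>0$ are
\[
T_i^*=T_i(x_i(0),y_i^*),\qquad T^*=\max_iT_i^*,\qquad
\mathcal T_\varepsilon=\inf\{t\geq0:\ |y_i(s)-y_i^*|\le\varepsilon\ \text{for all } i\in\mathcal V,\ s\ge t\}.
\]
\end{Definition}

\begin{Remark}
By Lemma \ref{lem1}.iv) below, all admissible inputs give $\mathcal T_\varepsilon\ge T^*-C$ for $\varepsilon\le1$, where $C$ depends only on the $m_i$ and $U_i$. The goal is therefore to make $\mathcal T_\varepsilon-T^*$ small.
\end{Remark}

Throughout, $R=\|\mathbf y(0)-\mathbf y^*\|$ and
\begin{equation}\label{Phi}
\gamma_m=\min\{1,2/m\},\qquad \Phi_m(\delta,T)=\delta+\delta^{\gamma_m}T^{1-\gamma_m}.
\end{equation}
The letters $c$ and $C$ denote positive constants that may change from line to line. A control that brings a player to rest is extended by zero afterwards.

\section{Main Results}

The strategy is described first. An upper bound on its settling time and a matching lower bound follow.

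\subsection{Strategy Design}\label{design}

Player $i$ chooses any sampling period $h_i>0$ and acts at the instants $kh_i$, $k=0,1,\dots$. Let $h=\max_ih_i$.

\emph{Estimator.} The players pass through stages $0,1,2,\dots$, all starting in stage $0$. On entering a stage, a player opens a table with one slot per player and fills in its own slot. It keeps the tables of its current and previous stages. At each positive sampling instant it reads the tables that its in-neighbors held just before that instant, and copies the entries that belong to its current stage. If its table is then full, it \emph{completes} the stage and enters the next one.

In stage $0$ the entry of player $i$ is $y_i(0)$, so that everyone learns $\mathbf z^1=\mathbf y(0)$. In stage $1$ it is $\nabla_if_i(\mathbf z^1)$, so that everyone learns $\mathbf g^1=F(\mathbf z^1)$. Put $\alpha_1=1/2$. In stage $n+1$, $n\ge1$, the entry is $\nabla_if_i(\hat{\mathbf z})$, where $\hat{\mathbf z}=\mathbf z^n-\alpha_n\mathbf g^n$. On completing this stage each player sets
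\begin{equation}\label{est}
(\mathbf z^{n+1},\mathbf g^{n+1},\alpha_{n+1})=
\begin{cases}
(\hat{\mathbf z},F(\hat{\mathbf z}),\alpha_n),&\text{if }\|F(\hat{\mathbf z})\|^2\le(1-\alpha_n^2)\|\mathbf g^n\|^2,\\
(\mathbf z^n,\mathbf g^n,\alpha_n/2),&\text{otherwise.}
\end{cases}
\end{equation}
All the players compute the same sequence, possibly at different times. Let $n_i(t)$ be the last stage that player $i$ has completed by time $t$.

\emph{Hedging input.} Consider a player of order $m$ with input bound $U$ and state $x$. Its \emph{braking control} $b$ is the minimum-time control that brings $x_2,\dots,x_m$ to zero. Let $S$ be the duration of $b$, with $b=0$ and $S=0$ if $m=1$. The hedging input for a window $[0,d)$ is
\begin{equation}\label{hedge}
v(t)=\begin{cases}b(t),&\text{if }S\le d,\\[1mm]
U\sgn\displaystyle\int_0^ab(s)\,ds,&\text{if }S>d,\end{cases}
\qquad\qquad a=\tfrac14\,d^{1-\gamma_m}S^{\gamma_m},
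\end{equation}
where $\sgn0=1$. Thus a player that cannot stop within the window applies full input. The direction is the one in which the braking control pushes on average over the look-ahead time $a$.

\emph{Control law.} Let $\tau_k=(2^k-1)h_i$. Let $\delta_i$ be the first $\tau_k$ at which player $i$ has completed stage $1$ and $\|\mathbf g^{n_i(\tau_k)}\|\le1$.
\begin{enumerate}[i)]
\item On each window $[\tau_k,\tau_{k+1})$ with $\tau_k<\delta_i$, player $i$ applies \eqref{hedge}, computed from $x_i(\tau_k)$ with $d=2^kh_i$.
\item From $\delta_i$ on, its target is $r_i(t)=z_i^{n_i(t)}$. At each sampling instant $t\geq\delta_i$ it computes the minimum-time control from $x_i(t)$ to rest at $r_i(t)$, and applies it on $[t,t+h_i)$.
\end{enumerate}

\begin{Remark}
Only one-hop communication is used, and no parameter depends on the game or the graph. The number $N$ enters only as the length of the stored vectors, as in \cite{YDX}. The input takes values in $\{0,\pm U_i\}$ and switches finitely often in each sampling period, so solutions exist and are unique. Unlike the input in \cite{YDX}, it is discontinuous and requires solving minimum-time problems for an integrator chain. An analytic solution of these problems, for every order, is given in \cite{KS}.
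\end{Remark}

\begin{Remark}
The estimator is assembled from standard parts, namely flooding \cite{Lynch} and backtracking on the residual norm in the manner of \cite{LiF}. Doubling the windows is the usual device for an unknown horizon. The new elements are the rule \eqref{hedge}, its analysis, and the lower bound.
\end{Remark}

\subsection{Convergence Analysis}

Lemmas \ref{lem1}, \ref{lem3} and \ref{lem4} concern one chain of order $m$ with $U=1$. In them the player index is dropped, $\gamma=\gamma_m$, and all constants depend only on $m$. A general input bound is handled by dividing the state by $U$. The first lemma collects classical facts.

\begin{Lemma}\label{lem1}
\begin{enumerate}[i)]
\item $T(x,y)$ is finite and is attained by a unique control. Until arrival, this control takes the values $\pm1$ and switches at most $m-1$ times.
\item If $u$ and $u'$ bring the same state to rest, then $\int_0^\infty(u-u')p\,dt=0$ for every polynomial $p$ of degree at most $m-2$. If the final positions agree, this holds up to degree $m-1$.
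\item With $\tilde x=x-[y,0,\dots,0]^T$, one has $|\tilde x_k|\le T(x,y)^{m-k+1}$ and $T(x,y)\le C\max_k|\tilde x_k|^{1/(m-k+1)}$. In particular, $T(x,y')\le T(x,y)+C|y-y'|^{1/m}$.
\item If a trajectory satisfies $|x_1(t)-y|\le\rho$ on $[t_0,t_0+1]$, then $T(x(t_0),y)\le C(1+\rho)$.
\end{enumerate}
\end{Lemma}
\begin{Proof} Given in Section \ref{p1}. \end{Proof}

\begin{Lemma}\label{lem2}
Under Assumptions \ref{a1}--\ref{a3}, every player completes stage $n$ by time $(n+1)Dh$. The sequence $\alpha_n$ is eventually constant and $\|\mathbf g^1\|\le lR$. Moreover, there are $C$ and $\vartheta\in(0,1)$, depending only on $l$ and $\omega$, such that
\[
\|\mathbf g^{n+k}\|\le C\vartheta^k\|\mathbf g^n\|\qquad\text{for all }n\ge1,\ k\ge0.
\]
\end{Lemma}
\begin{Proof} Given in Section \ref{p2}. \end{Proof}

Hence the hedging lasts for a time $O(\ln(2+R))$. The next lemma bounds the time lost in one window. The input does not depend on the target, yet the bound holds for every target.

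\begin{Lemma}\label{lem3}
Let $x\in\mathbb R^m$ and $d>0$, and let $x^+$ be the state reached from $x$ at time $d$ under \eqref{hedge}. For every $y\in\mathbb R$, the times $T=T(x,y)$ and $T'=d+T(x^+,y)$ satisfy
\begin{equation}\label{loss}
0\le T'-T\le C\,d^{\gamma}(T')^{1-\gamma}.
\end{equation}
\end{Lemma}
\begin{Proof} Given in Section \ref{p3}. \end{Proof}

These lemmas yield the main result.

\begin{Theorem}\label{th1}
Let Assumptions \ref{a1}--\ref{a3} hold and let the players use the strategy of Section \ref{design}. There are $C,\lambda>0$, depending only on $l$, $\omega$, $D$ and $(m_i,U_i,h_i)_{i\in\mathcal V}$, such that for all initial states and all $i$, one has $|u_i|\le U_i$ and
\begin{equation}\label{main1}
|y_i(t)-y_i^*|\le CRe^{-\lambda t}\qquad\text{for all }\ t\ge T_i^*+C\,\Phi_{m_i}\big(\ln(2+R),T_i^*\big).
\end{equation}
Consequently, with $m=\max_im_i$ and for every $\varepsilon>0$,
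\begin{equation}\label{main2}
\mathcal T_\varepsilon\le\max\Big\{T^*+C\,\Phi_m\big(\ln(2+T^*),T^*\big),\ C\ln(2+R/\varepsilon)\Big\}.
\end{equation}
Furthermore, $x_i(t)\to x_i^*$ exponentially, and $\mathbf z^n$, $\mathbf g^n$, $\alpha_n$ converge. The equilibrium is stable, in that $\sup_{i,t}\|x_i(t)-x_i^*\|\to0$ as $\max_i\|x_i(0)-x_i^*\|\to0$.
\end{Theorem}
\begin{Proof} Given in Section \ref{pt1}. \end{Proof}

Since $R\le C(1+T^*)^m$, for fixed $\varepsilon\le1$ the ratio $\mathcal T_\varepsilon/T^*$ tends to $1$ as $T^*\to\infty$. This holds uniformly over all initial states and all games with given $l$ and $\omega$. The conditioning of the game and the graph affect only the second term. To show that this term is needed, one first constructs a state from which two targets call for opposite inputs.

\begin{Lemma}\label{lem4}
There are $c,C,K>0$ with the following property. For $\delta>0$ and $H\ge K\delta$, there are a state $x^\circ$ and positions $y^A,y^B$ such that
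\[
H\le T(x^\circ,y)\le CH,\qquad |y|\le CH^m(\delta/H)^{1-\gamma}\qquad\text{for }y\in\{y^A,y^B\}.
\]
Moreover, whatever admissible input is applied on $[0,\delta]$ from $x^\circ$, some $y\in\{y^A,y^B\}$ satisfies
\[
\delta+T(x(\delta),y)\ge T(x^\circ,y)+c\,\delta^{\gamma}H^{1-\gamma}.
\]
\end{Lemma}
\begin{Proof} Given in Section \ref{p4}. \end{Proof}

Say that a strategy has \emph{rate} $\nu$ if it is deterministic and causal, and learns about the game only by evaluating the functions $\nabla_if_i$ at points of its choice, at most $\nu(1+t)$ times in $[0,t]$. It may be centralized, and it may know $l$, $\omega$ and all the states. The strategy of Section \ref{design} has rate $\sum_i1/h_i$.

\begin{Theorem}\label{th2}
Let $N\ge3$, $m\ge1$ and $\nu>0$. Let player $1$ have order $m$, let the others have order $\max\{m,3\}$, and let all $U_i=1$. There is $c>0$, depending only on $m$ and $\nu$, with the following property. For every strategy of rate $\nu$, there are games satisfying Assumptions \ref{a1}--\ref{a2} with $l=5$ and $\omega=1/4$, and initial states, with $T^*=T_1^*$ arbitrarily large and
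\begin{equation}\label{lower}
\mathcal T_1\ \ge\ \sup\{t:|y_1(t)-y_1^*|>1\}\ \ge\ T^*+c\,\Phi_m\big(\ln(2+T^*),T^*\big).
\end{equation}
\end{Theorem}
\begin{Proof} Given in Section \ref{pt2}. \end{Proof}

Within this class of strategies, the time in \eqref{main1} is therefore sharp for every order, up to the constant $C$. So is the bound \eqref{main2}, for fixed $\varepsilon\le1$ and $m\ge3$. When all the players have order at most two, \eqref{main2} gives $T^*+O(\ln T^*)$, and it is not claimed that this logarithm is necessary.

\section{Discussions on the Results}

This section compares the strategy with \cite{YDX} and with simpler ways of waiting, and then varies the model.

\subsection{The saturation design}

The design in \cite{YDX} follows \cite{SSY}. With the player index dropped, it uses linear coordinates $\bar x$ in which
\begin{equation}\label{old}
\dot{\bar x}_k=\sum_{j=k+1}^m\theta^{m-j+1}\bar x_j+u,\qquad
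u=-\sum_{j=2}^m\theta^{m-j+1}\phi(\bar x_j)-\theta^m\phi(\bar x_1+\chi(t)).
\end{equation}
Here $\theta\in(0,1/2)$, $\phi$ is the saturation at level $\Delta$, and $\chi$ is supplied by the estimator.

\begin{Corollary}\label{cor1}
If player $i$ has order $m_i\geq2$, starts at rest and uses \eqref{old}, then $\mathcal T_1\ge c\,(T_i^*)^{m_i}-C$. The constants depend only on $m_i,U_i,\theta,\Delta$, and not on $\chi$.
\end{Corollary}
\begin{Proof} Given in Section \ref{pc}. \end{Proof}

Thus a faster estimator alone would not close the gap.

\subsection{Coasting and braking}

The two obvious substitutes for \eqref{hedge} have the exponent $1-1/m$ in place of $1-2/m$.

\begin{Corollary}\label{cor2}
Let $m\ge3$, $U=1$ and $H\ge K\delta$. Suppose that on $[0,\delta]$ a player always applies $u=0$, or always applies its braking control. In either case there are $x(0)$ and $y$ with $H\le T(x(0),y)\le CH$ and
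$\delta+T(x(\delta),y)\ge T(x(0),y)+c\,\delta^{1/m}H^{1-1/m}$.
\end{Corollary}
\begin{Proof} Given in Section \ref{pc}. \end{Proof}

\subsection{Unlimited gradient evaluations}

Continuous-time strategies such as those of \cite{YDX,Feng} evaluate gradients at every instant, so Theorem \ref{th2} does not cover them. Some limit on the flow of information is needed for any such bound, since an estimator could otherwise be run arbitrarily fast. A positive communication latency already forces the same power of $T^*$.

\begin{Corollary}\label{cor3}
In Theorem \ref{th2}, let $m\ge3$ and drop the rate condition. Assume instead that, for some $\delta_0>0$, the input $u_1$ on $[0,\delta_0]$ is determined by $f_1$ and the initial states. Then the conclusion holds with the right side of \eqref{lower} replaced by $T^*+c\,\delta_0^{2/m}(T^*)^{1-2/m}$.
\end{Corollary}
\begin{Proof} Given in Section \ref{pc}. \end{Proof}

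\subsection{Matched disturbances}

Suppose that $\dot x_{im_i}=u_i+w_i(t)$, where $w_i$ is measurable and $|w_i|\le\bar w_i$ for a known $\bar w_i<U_i$. Let player $i$ run the strategy on an undisturbed copy $\hat x_i$ with $\hat x_i(0)=x_i(0)$, input $\hat u_i$ and input bound $U_i-\bar w_i$. Following the integral sliding mode method \cite{Utkin}, let it apply $u_i=\hat u_i-\bar w_i\sgn(x_{im_i}-\hat x_{im_i})$.

\begin{Corollary}\label{cor4}
Under Assumptions \ref{a1}--\ref{a3}, the conclusions of Theorem \ref{th1} hold for every Filippov solution, with the minimum times and the constants computed for the bounds $U_i-\bar w_i$.
\end{Corollary}
\begin{Proof} Given in Section \ref{pc}. \end{Proof}

This is the right worst-case benchmark, because the disturbance $w_i=-(\bar w_i/U_i)u_i$ limits the net input of any strategy to $U_i-\bar w_i$.

\section{A Worked Example}

The following bounds are derived by hand and do not come from a simulation. Take the six third-order players of \cite{YDX}, with $f_i=y_i^2+y_i+(y_i-y_{i+1})^2$, $y_7=y_1$ and $U_i=13/27$, on any strongly connected digraph. Let them start at rest with $\max_i|y_i(0)-y_i^*|=10^6$. A rest-to-rest move of length $\rho$ takes the time $(32\rho/U_i)^{1/3}$, so $T^*\approx405.06$.

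With the values $\theta=1/3$ and $\Delta=1$ used in \cite{YDX}, one has $\dot y=3(\bar x_2-\bar x_3)$ in \eqref{old}. The proof of Corollary \ref{cor1} gives $|\dot y|\le6$. That strategy therefore has $\mathcal T_1>1.6\times10^5$.

For the present strategy take $h_i=0.01$. Here $F(\mathbf y)=(4I-2P)(\mathbf y-\mathbf y^*)$, where $P$ is a cyclic shift. The step $\alpha=1/4$ halves the residual and is always accepted. So at most one step is rejected, and each accepted step multiplies the residual by at most $\sqrt3/2$. Since $\|\mathbf g^1\|\le6\sqrt6\times10^6$, it follows that $\|\mathbf g^{117}\|\le1$. Stage $117$ is complete by time $5.9$, so $\delta_i\le10.23$. In Step 3 of the proof of Theorem \ref{th1} one has $W(\delta_i)<405.1$, $J(\delta_i)<69$ and $J(400)<10^{-100}$. This gives $\mathcal T_1\le485$.

\section{Conclusions}

In strongly monotone Lipschitz games over strongly connected digraphs, integrator chains with bounded inputs can settle at the Nash equilibrium in the centralized minimum time to leading order, without knowing any game or graph parameter. For three or more players of order $m\ge3$, and deterministic strategies with a bounded rate of gradient evaluations, the best worst-case excess time has order $(T^*)^{1-2/m}(\ln T^*)^{2/m}$. The sharp constant in this term is not determined here.

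\section{Appendix}

\subsection{Proof of Lemma \ref{lem1}}\label{p1}

By controllability, the states that admissible inputs steer to $0$ in unit time contain a neighborhood of $0$. The scaling $x_k\mapsto s^{m-k+1}x_k$ multiplies $T(\cdot,0)$ by $s$. This gives finiteness and the second inequality in iii). The first inequality follows by integrating backwards from the final state, and the third by passing through rest at $y$.

The rest of i) is the classical theorem on time-optimal control \cite[Ch.~3]{PBGM}. It states that, for a controllable single-input linear system of order $m$ with real eigenvalues and $|u|\le1$, every state that can be steered to $0$ has a unique time-optimal control, which is bang-bang with at most $m-1$ switches.

For ii), let $T$ exceed the durations of both controls. The $k$th components of the two states at time $T$ differ by $\int_0^T(T-t)^{m-k}(u-u')\,dt/(m-k)!$. This difference vanishes for $k\ge2$, and also for $k=1$ if the positions agree.

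For iv), the Taylor polynomial of degree $m-1$ of $x_1-y$ at $t_0$ is bounded by $1+\rho$ on $[t_0,t_0+1]$, because $|u|\le1$. Its coefficients are thus bounded by $C(1+\rho)$, and iii) applies.

\subsection{Proof of Lemma \ref{lem2}}\label{p2}

A player can enter stage $n+1$ only after all the players have entered stage $n$. So stage numbers differ by at most one, and labels modulo $3$ suffice. In particular, no player discards its table for stage $n$ while another player is still in stage $n$.

Suppose that all the players have entered stage $n$ by time $t$. By induction on $k$, a player at distance $k$ from player $j$ has received $j$'s entry for stage $n$ by time $t+kh$. All the players therefore complete the stage by time $t+Dh$. This proves the first claim.

Next, $\|\mathbf g^1\|=\|F(\mathbf y(0))-F(\mathbf y^*)\|\le lR$. Since $\mathbf g^n=F(\mathbf z^n)$, Assumptions \ref{a1}--\ref{a2} give
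\[
\|F(\hat{\mathbf z})\|^2=\|\mathbf g^n\|^2+2(\mathbf g^n)^T(F(\hat{\mathbf z})-\mathbf g^n)+\|F(\hat{\mathbf z})-\mathbf g^n\|^2
\le(1-2\omega\alpha_n+l^2\alpha_n^2)\|\mathbf g^n\|^2 .
\]
Put $\underline\alpha=\omega/(1+l^2)$, which is at most $1/2$ because $\omega\le l$. The step in \eqref{est} is accepted whenever $\alpha_n\le2\underline\alpha$. Hence $\alpha_n\ge\underline\alpha$ for all $n$, and at most $\log_2(1/\underline\alpha)$ steps are rejected. Every other step multiplies $\|\mathbf g^n\|$ by at most $\vartheta=(1-\underline\alpha^2)^{1/2}$. The remaining claims follow.

\subsection{Proof of Lemma \ref{lem3}}\label{p3}

Optimality gives $T\le T'$. If $m=1$, then $T'=T+d$ and there is nothing more to prove. Let $m\ge2$, so that $\gamma=2/m$. By equivalence of norms and scaling, there is $c_0>0$ such that every polynomial $P$ of degree $k\le m-1$ and every interval $I$ satisfy
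\begin{align}
\int_I|P|&\ge c_0|I|\,|P(t)|&&\text{if }\operatorname{dist}(t,I)\le|I|,\label{poly1}\\
\int_I|P|&\ge c_0|I|^{k+1}&&\text{if $P$ is monic.}\label{poly2}
\end{align}
Fix $K\ge\max\{2,8/c_0\}$ with $K^\gamma\ge2^{m+4}$. If $T'\le Kd$, then $T'\le K^\gamma d^\gamma(T')^{1-\gamma}$, which gives \eqref{loss}. So let $T'>Kd$, and put $\ell=T'-\max\{T,d\}$. Since $T'-T\le\ell+d$ and $d\le d^\gamma(T')^{1-\gamma}$, it suffices to prove $\ell\le Cd^\gamma(T')^{1-\gamma}$. One may assume that $\ell>0$.

\textbf{Step 1: Comparison with the optimal control.}
Let $u$ be the optimal control from $x$ to rest at $y$. Let $u'$ be $v$ followed by the optimal control from $x^+$. Let $s_1<\dots<s_n$, with $n\le m-1$, be the switching times of $u'$ in $(d,T')$. Define $q(t)=\pm\prod_k(t-s_k)$, with the sign chosen so that $u'=\sgn q$ almost everywhere on $(d,T')$.

By Lemma \ref{lem1}.ii), $\int_d^{T'}(u'-u)q=\int_0^d(u-v)q$. The integrand on the left is nonnegative, and it equals $|q|$ on $(T'-\ell,T')$. Also, $|q|$ is nonincreasing on $[0,d]$. Therefore
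\begin{equation}\label{A}
\int_{T'-\ell}^{T'}|q|\le\int_0^d(u-v)q\le2d\,|q(0)|.
\end{equation}
If $n=0$, this gives $\ell\le2d$. From now on $n\ge1$.

\textbf{Step 2: Comparison with the braking control.}
Let $w=u'-b$ and $p(t)=q(t)/(t-s_n)$. Since $S\le T\le T'$ and $\deg p\le m-2$, Lemma \ref{lem1}.ii) gives $\int_0^{T'}wp=0$. On $(d,T')$ one has $wq\ge0$. So $wp\le0$ on $(d,s_n)$ and $wp\ge0$ on $(s_n,T')$. The function $|p|$ is nonincreasing on $[0,d]$ and nondecreasing on $[s_n,T']$, and $|w|\le2$. Hence
\[
\int_d^{T'}|wp|=2\int_{s_n}^{T'}|wp|+\int_0^dwp\le4(T'-s_n)|p(T')|+2d\,|p(0)|=4|q(T')|+2d\,|p(0)|.
\]
Suppose that the left side is at least $\eta|p(0)|$ for some $\eta\ge4d$. Then $|q(T')|\ge\eta|p(0)|/8\ge\eta|q(0)|/(8T')$. On the other hand, \eqref{poly1} and \eqref{A} give $c_0\ell|q(T')|\le2d|q(0)|$. As $q(0)\ne0$, it follows that
\begin{equation}\label{B}
\int_d^{T'}|wp|\ge\eta|p(0)|\ \text{ with }\ \eta\ge4d\qquad\Longrightarrow\qquad\ell\le CdT'/\eta .
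\end{equation}

\textbf{Step 3: Three cases.}

\textbf{Case I:} $S\le T'/2$. Then $|w|=1$ on $(T'/2,T')$. By \eqref{poly1} with $t=0$, the premise of \eqref{B} holds with $\eta=c_0T'/2\ge4d$. Thus $\ell\le Cd$.

In the other two cases $S>T'/2>d$. So $v$ is a constant $\sigma\in\{\pm1\}$ with $\sigma\int_0^ab\ge0$, and
\begin{equation}\label{abounds}
2^{m+1}d\le\tfrac18d^{1-\gamma}(T')^\gamma\le a\le\tfrac14d^{1-\gamma}(T')^\gamma\le T'/4 .
\end{equation}
If $q$ had the sign $\sigma$ on $[0,s_1)$, the middle term of \eqref{A} would be nonpositive, contrary to $\ell>0$. Hence $u'=-\sigma$ on $(d,s_1)$.

\textbf{Case II:} $S>T'/2$ and $s_1\ge2a$. On $(d,a)$ one has $|w|=1+\sigma b$, so
\[
\int_d^a|w|=a-d+\sigma\int_0^ab-\sigma\int_0^db\ge a-2d\ge a/2 .
\]
All roots of $p$ are at least $2a$, so $|p|\ge2^{2-m}|p(0)|$ on $[0,a]$. The premise of \eqref{B} thus holds with $\eta=2^{1-m}a\ge4d$. By \eqref{abounds}, $\ell\le CdT'/a\le Cd^\gamma(T')^{1-\gamma}$.

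\textbf{Case III:} $S>T'/2$ and $s_1<2a$. Then $|q(0)|\le2a(T')^{n-1}$. Since $s_1<T'/2$, one has $t-s_1\ge T'/4$ on $[T'-\ell/4,T']$. Applying \eqref{poly2} to $\prod_{k\ge2}(t-s_k)$ on this interval shows that the left side of \eqref{A} is at least $cT'\ell^n$. Therefore
\[
(\ell/T')^{m-1}\le(\ell/T')^n\le C\,da/(T')^2\le C(d/T')^{2-\gamma}.
\]
Because $2-\gamma=(m-1)\gamma$, this gives $\ell\le Cd^\gamma(T')^{1-\gamma}$, and the proof is complete.

\subsection{Proof of Theorem \ref{th1}}\label{pt1}

The input bound holds by construction. By Lemma \ref{lem2}, $\alpha_n$ converges, $\mathbf g^n\to0$ and $\mathbf z^n\to\mathbf y^*$. Fix a player $i$ and write $\gamma=\gamma_{m_i}$.

\textbf{Step 1: Duration of the hedging.}
By Lemma \ref{lem2}, stage $1$ is complete by time $2Dh$. There is $\lambda>0$ such that, once player $i$ has completed it,
\begin{equation}\label{res}
\omega\|\mathbf z^{n_i(t)}-\mathbf y^*\|\le\|\mathbf g^{n_i(t)}\|\le CRe^{-\lambda t}.
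\end{equation}
The residual is thus at most $1$ from some time $t_c\le C\ln(2+R)$ on. Since $\tau_{k+1}=2\tau_k+h_i$, it follows that $\delta_i\le2t_c+h_i\le C\ln(2+R)$.

\textbf{Step 2: Time lost by hedging.}
For $\tau_k\le\delta_i$ let $E_k=\tau_k+T_i(x_i(\tau_k),y_i^*)$, and let $E$ be the last of these numbers. Then $E_0=T_i^*$. By Lemma \ref{lem3}, the sequence is nondecreasing and $E_{k+1}-E_k\le C(2^kh_i)^\gamma E^{1-\gamma}$. Summing the geometric series gives $E-T_i^*\le C\delta_i^\gamma E^{1-\gamma}$.

If $E\le2T_i^*$, the right side is at most $C\delta_i^\gamma(T_i^*)^{1-\gamma}$. Otherwise $E/2\le C\delta_i^\gamma E^{1-\gamma}$, and so $E\le C\delta_i$. In both cases,
\begin{equation}\label{E}
E=\delta_i+T_i(x_i(\delta_i),y_i^*)\le T_i^*+C\,\Phi_{m_i}(\delta_i,T_i^*).
\end{equation}

\textbf{Step 3: Motion toward the estimate.}
For $t\ge\delta_i$ let $W(t)=T_i(x_i(t),r_i(t))$. Since $|r_i(\delta_i)-y_i^*|\le1/\omega$, Lemma \ref{lem1}.iii) gives $\delta_i+W(\delta_i)\le E+C$.

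Between changes of $r_i$, the function $W$ decreases at unit rate until it reaches zero, and then stays at zero. When $r_i$ changes from $z_i^n$ to $z_i^{n+1}$, it increases by at most $C\|\mathbf g^n\|^{1/m_i}$, again by Lemma \ref{lem1}.iii). Let $J(t)$ be the sum of all increases after time $t$. By Lemma \ref{lem2},
\begin{equation}\label{J}
J(t)\le C\|\mathbf g^{n_i(t)}\|^{1/m_i}.
\end{equation}
In particular, $J(t)\le J_0$ for a positive constant $J_0$.

For $\delta_i\le s\le t$ one has $W(t)\le W(s)+J(s)$. If $W$ has no zero in $[s,t]$, then even $W(t)\le W(s)+J(s)-(t-s)$. So $W$ vanishes at some $s_0\le\delta_i+W(\delta_i)+J_0$, and $W\le J_0$ from then on. For $t\ge s_0+2J_0$, the interval $[t-2J_0,t]$ must therefore contain a zero of $W$. By \eqref{res} and \eqref{J},
\[
W(t)\le J(t-2J_0)\le C(Re^{-\lambda t})^{1/m_i}\qquad\text{for }t\ge E+C .
\]
Lemma \ref{lem1}.iii) and \eqref{res} now give $|x_{ik}(t)-x_{ik}^*|\le C(Re^{-\lambda t})^{(m_i-k+1)/m_i}$ for these $t$ and all $k$. Together with Step 1 and \eqref{E}, this proves \eqref{main1} and the exponential convergence of $x_i$.

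Lemma \ref{lem1}.iii) also gives $R\le C(1+T^*)^m$, so $\ln(2+R)\le C\ln(2+T^*)$. Moreover $\Phi_{m_i}\le2\Phi_m$. Hence \eqref{main2} follows from \eqref{main1}.

\textbf{Step 4: Stability.}
As the initial error tends to zero, so do $T^*$ and $R$. Once $T_i^*\le h_i$, the braking time $S\le T_i^*$ fits in the first window. The player then brakes, and rests until $\delta_i$ at a point within $2U_i(T_i^*)^{m_i}$ of $y_i^*$. So $T_i(x_i(t),y_i^*)\le CT_i^*$ for $t\le\delta_i$. For $t\ge\delta_i$, the bound $W(t)\le W(\delta_i)+J(\delta_i)$ together with \eqref{res} and \eqref{J} gives $T_i(x_i(t),y_i^*)\le C(T_i^*+R^{1/m_i})$. Stability follows from Lemma \ref{lem1}.iii).

\subsection{Proof of Lemma \ref{lem4}}\label{p4}

Suppose that $\bar u$ steers $x^\circ$ to rest at $y$ in time $\bar T\ge\delta$, and that $\bar u=\sgn q$ almost everywhere on $[0,\bar T]$ for a nonzero polynomial $q$ of degree at most $m-1$. Let $u$ steer $x^\circ$ to the same state by time $\bar T+L$, where $L\ge0$. Lemma \ref{lem1}.ii) gives
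\[
\int_0^{\bar T}|\bar u-u||q|=\int_0^{\bar T}(\bar u-u)q=\int_{\bar T}^{\bar T+L}uq\le\int_{\bar T}^{\bar T+L}|q| .
\]
For $L=0$ this forces $u=\bar u$, so $\bar T=T(x^\circ,y)$.

Now let $u$ be a given input $v$ on $[0,\delta]$ followed by the optimal control, so that $L=\delta+T(x(\delta),y)-\bar T$. If $\int_0^\delta|\bar u-v|\ge\delta$, then
\begin{equation}\label{D}
\delta\min_{[0,\delta]}|q|\le L\max_{[\bar T,\bar T+L]}|q| .
\end{equation}
Two such controls will be constructed from the same $x^\circ$, with $\bar u^A=1$ and $\bar u^B=-1$ on $[0,\delta]$. As $|1-v|+|1+v|=2$, \eqref{D} holds for at least one of them. It remains to show that in each case \eqref{D} implies $L\ge c\delta^\gamma H^{1-\gamma}$. Take $K\geq4$.

For $m\le2$, take $x^\circ=0$ and $\bar T=H$. If $m=1$, let $q=\pm1$. The targets are $\pm H$, and \eqref{D} gives $L\ge\delta$. If $m=2$, let $q=\pm(H/2-t)$. The targets are $\pm H^2/4$, and \eqref{D} gives $\delta H/4\le L(H/2+L)$, so $L\ge\delta/4$.

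For $m\ge3$, put $a=\delta^{1-\gamma}H^\gamma$, and take $K$ so large that $2\delta\le a\le H/2$.

\textbf{Target A.}
Let $q=(a-t)(H-t)^{m-2}$ and $\bar T=H$. Thus $\bar u^A$ equals $1$ on $[0,a)$ and $-1$ on $(a,H)$. Define $x^\circ$ as the state that this control steers to the origin, and put $y^A=0$. Inequality \eqref{D} gives
\[
\delta(a/2)(H/2)^{m-2}\le(H+L)L^{m-1}.
\]
So either $L\ge H$, or $(L/H)^{m-1}\ge c\,\delta a/H^2=c(\delta/H)^{(m-1)\gamma}$. Both alternatives give the claim.

\textbf{Target B.}
From $x^\circ$ apply $-1$ on $[0,H]$, and then the braking control, whose duration is denoted by $\beta$. This defines $\bar u^B$, $y^B$ and $\bar T=H+\beta$. On $[0,H]$ the controls $\bar u^A$ and $\bar u^B$ differ only on $[0,a]$, so $|x_k(H)|\le2aH^{m-k}$. Lemma \ref{lem1}.iii), applied first to the chain $(x_2,\dots,x_m)$ and then to the whole chain, yields
\begin{equation}\label{beta}
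\beta\le CH(a/H)^{1/(m-1)},\qquad |y^B|\le2aH^{m-1}+\beta^m\le CaH^{m-1}.
\end{equation}
As $a/H=(\delta/H)^{1-\gamma}$, the stated bounds on $T(x^\circ,y^B)$ and $|y^B|$ follow.

The braking control switches at most $m-2$ times. So $\bar u^B$ switches at most $m-1$ times, all in $[H,H+\beta)$. List these times as $s_1,\dots,s_{m-1}$, repeating $H+\beta$ to fill the list if necessary. Then $\bar u^B=\sgn q$ for $q=-\prod_k(s_k-t)$, and \eqref{D} gives
\begin{equation}\label{DB}
\delta(H/2)^{m-1}\le L(\beta+L)^{m-1}.
\end{equation}
If $L\le\beta$, then \eqref{beta} gives $L\ge c\,\delta H/a=c\,\delta^\gamma H^{1-\gamma}$. If $L>\beta$, then $L\ge cH(\delta/H)^{1/m}\ge cH(\delta/H)^\gamma$. This completes the proof.

\subsection{Proof of Theorem \ref{th2}}\label{pt2}

The proof combines Lemma \ref{lem4} with the resisting-oracle method of \cite{NY}.

\textbf{Step 1: The games.}
Let $f_1=\frac12(y_1-y_2+y_3)^2$, let $f_j=\int_0^{y_j}\psi_j$ for $j=2,3$, and let $f_j=\frac12y_j^2$ for $j>3$. Here $\psi_2$ and $\psi_3$ are continuous and piecewise linear, with slopes in $[3/2,3]$. Then $F$ is Lipschitz with constant $3+\sqrt2<5$, and strongly monotone with constant $1-1/\sqrt2>1/4$. For $j=2,3$, the equilibrium action $y_j^*$ is the zero of $\psi_j$, and $y_1^*=y_2^*-y_3^*$.

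Let $M=\max\{m,3\}$, let $H$ be large, and put $\delta=\ln H/(6\nu\ln4)$. Player $1$ starts at the state $x^\circ$ of Lemma \ref{lem4}, and the others start at rest at $0$. By Lemma \ref{lem1}.iii), there is $c_1>0$ such that each of the others can come to rest anywhere in $[-c_1H^M,c_1H^M]$ within time $H$.

\textbf{Step 2: The answers up to time $\delta$.}
Evaluations of $\psi_2$ and $\psi_3$ are answered by one function $\psi$, which is built during the run. The other gradients are fixed. At each moment $\psi$ is defined outside the interior of an interval $I=[\mu-r,\mu+r]$, and $\psi(\mu\pm r)=\pm2r$. Initially $\mu=0$, $r=c_1H^M$, and $\psi(\xi)=2\xi$ for $|\xi|\ge r$.

When an interior point $\xi$ of $I$ is queried, replace $I$ by $[\mu,\mu+r/2]$ if $\xi\le\mu$, and by $[\mu-r/2,\mu]$ otherwise. Assign the values $-r/2$ and $r/2$ to the new left and right endpoints, and interpolate linearly on the two discarded pieces. The new slopes are $3/2$ and $3$. The value $\psi(\xi)$ is now defined, and the half-length of $I$ has been divided by $4$.

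At most $\nu(1+\delta)$ evaluations occur in $[0,\delta]$. So at time $\delta$ the half-length satisfies $r\ge c_14^{-\nu}H^{M-1/6}$.

\textbf{Step 3: Two consistent games.}
For large $H$, both targets of Lemma \ref{lem4} satisfy $|y|\le CH^M(\delta/H)^{1/3}$. For $m\ge3$ this holds because $1-\gamma_m\ge1/3$, and for $m\le2$ because $|y|\le CH^2$. Hence $|y|\le r/3$ when $H$ is large.

For each $y\in\{y^A,y^B\}$, extend $\psi$ across $I$ by two linear pieces, with the zero at $\mu+y$ for $\psi_2$ and at $\mu$ for $\psi_3$. The slopes lie in $[3/2,3]$, and $y_1^*=y$. Both games agree with all the answers given, so the strategy applies the same input on $[0,\delta]$ in both. Select the game whose $y$ is supplied by Lemma \ref{lem4} for this input. By the choice of $c_1$, one has $T^*=T_1^*\in[H,CH]$.

\textbf{Step 4: The settling time.}
Suppose that $|y_1(t)-y|\le1$ for all $t\ge t_0$, and let $t_1=\max\{t_0,\delta\}$. By Lemma \ref{lem4} and Lemma \ref{lem1}.iv),
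\[
T^*+c\,\delta^{\gamma_m}H^{1-\gamma_m}\le\delta+T_1(x_1(\delta),y)\le t_1+T_1(x_1(t_1),y)\le t_1+C .
\]
For large $H$ this forces $t_1=t_0$, and $C$ can be absorbed by halving $c$. Since $H$ has the order of $T^*$ and $\delta$ has the order of $\ln T^*$, \eqref{lower} follows.

\subsection{Proofs of Corollaries \ref{cor1}--\ref{cor4}}\label{pc}

\emph{Corollary \ref{cor1}.} In \eqref{old}, the states of rest are those with $\bar x_2=\dots=\bar x_m=0$. In the box $|\bar x_j|\le\Delta$, $j\ge2$, every $k\ge2$ satisfies
\[
|\dot{\bar x}_k+\theta^{m-k+1}\bar x_k|\le\Delta\theta^{m-k+2}/(1-\theta)<\Delta\theta^{m-k+1}.
\]
A trajectory that starts at rest therefore never reaches the boundary of the box. The velocity $\dot y$ is a linear function of $\bar x$ that vanishes at rest, so it depends only on $\bar x_2,\dots,\bar x_m$. Hence it is bounded by a constant $V$, and $\mathcal T_1\ge(|y_i(0)-y_i^*|-1)/V$. Finally, $|y_i(0)-y_i^*|\ge c(T_i^*)^{m_i}$ by Lemma \ref{lem1}.iii).

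\emph{Corollary \ref{cor2}.} For $v=0$, let $x(0)$ be the state that $\bar u=-1$ steers to the origin in time $H$, and take $q=-(H-t)^{m-1}$. Then \eqref{D} gives $L^m\ge\delta(H/2)^{m-1}$.

For braking, repeat the construction of Section \ref{p4} with $a=\delta$. Then $\bar u^A=\sgn(\delta-t)$ on $[0,H]$. By Lemma \ref{lem1}.ii) with $p=\delta-t$, every control that stops the player by time $H$ equals $\bar u^A$. So $\bar u^A$ is the braking control, $v=1$, and \eqref{DB} holds for target B. If $L\le\beta$, then \eqref{beta} gives $L\ge cH$. Otherwise $L\ge c\,\delta^{1/m}H^{1-1/m}$.

\emph{Corollary \ref{cor3}.} In Section \ref{pt2} take $\delta=\delta_0$, $\psi_3(\xi)=2\xi$ and $\psi_2(\xi)=2(\xi-y)$, where $y\in\{y^A,y^B\}$. The two games have the same $f_1$, so $u_1$ is the same on $[0,\delta_0]$. For large $H$ one has $|y|\le c_1H^m$, so $T^*=T_1^*$. Step 4 applies, because $H^{1-2/m}\to\infty$.

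\emph{Corollary \ref{cor4}.} The difference $s=x_{im_i}-\hat x_{im_i}$ satisfies $s(0)=0$ and $s\dot s\le(|w_i|-\bar w_i)|s|\le0$ almost everywhere. So $s\equiv0$, and hence $x_i\equiv\hat x_i$. Theorem \ref{th1} applies to $\hat x_i$, and $|u_i|\le|\hat u_i|+\bar w_i\le U_i$.

\begin{thebibliography}{99}
\bibitem{YeHu17} M. Ye and G. Hu, ``Distributed Nash equilibrium seeking by a consensus based approach,'' \emph{IEEE Trans. Autom. Control}, vol. 62, no. 9, pp. 4811--4818, 2017.
\bibitem{Romano} A. R. Romano and L. Pavel, ``Dynamic NE seeking for multi-integrator networked agents with disturbance rejection,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 7, no. 1, pp. 129--139, 2020.
\bibitem{Bianchi} M. Bianchi and S. Grammatico, ``Continuous-time fully distributed generalized Nash equilibrium seeking for multi-integrator agents,'' \emph{Automatica}, vol. 129, 109660, 2021.
\bibitem{Ye21} M. Ye, ``Distributed Nash equilibrium seeking for games in systems with bounded control inputs,'' \emph{IEEE Trans. Autom. Control}, vol. 66, no. 8, pp. 3833--3839, 2021.
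\bibitem{Ai} X. Ai and L. Wang, ``Distributed adaptive Nash equilibrium seeking and disturbance rejection for noncooperative games of high-order nonlinear systems with input saturation and input delay,'' \emph{Int. J. Robust Nonlinear Control}, vol. 31, pp. 2827--2846, 2021.
\bibitem{YeHu21} M. Ye and G. Hu, ``Adaptive approaches for fully distributed Nash equilibrium seeking in networked games,'' \emph{Automatica}, vol. 129, 109661, 2021.
\bibitem{YDX} M. Ye, L. Ding and S. Xu, ``Fully distributed Nash equilibrium seeking for high-order players with bounded controls and directed graphs,'' arXiv:2108.06573, 2021.
\bibitem{Huang} J. Huang, ``Distributed Nash equilibrium seeking for a class of uncertain nonlinear systems subject to bounded disturbances,'' \emph{IEEE Trans. Autom. Control}, vol. 69, pp. 4859--4866, 2024.
\bibitem{Ding} L. Ding, M. Ye, Q.-L. Han and G. Jia, ``Distributed Nash equilibrium seeking in merely monotone games using an event- and switching-activated communication scheme,'' \emph{IEEE Trans. Autom. Control}, vol. 70, pp. 471--478, 2025.
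\bibitem{Poveda} J. I. Poveda, M. Krsti\'c and T. Ba\c{s}ar, ``Fixed-time Nash equilibrium seeking in time-varying networks,'' \emph{IEEE Trans. Autom. Control}, vol. 68, pp. 1954--1969, 2023.
\bibitem{Feng} Z. Feng and G. Hu, ``Prescribed-time fully distributed Nash equilibrium seeking in noncooperative games,'' arXiv:2009.11649, 2020.
\bibitem{Mudrik} L. Mudrik, I. Kaminer, S. Kragelund and A. H. Clark, ``Prescribed-time distributed generalized Nash equilibrium seeking,'' arXiv:2603.16865, 2026.
\bibitem{Fang} X. Fang, J. L\"u and G. Wen, ``Distributed finite-time Nash equilibrium seeking for non-cooperative games,'' \emph{CSIAM Trans. Appl. Math.}, vol. 2, no. 1, pp. 162--174, 2021.
\bibitem{Qi} D. Qi, A. Dhillon and A. Vladimirsky, ``Optimality and robustness in path-planning under initial uncertainty,'' arXiv:2106.11405, 2021.
\bibitem{Elango} P. Elango, S. B. Sars{\i}lmaz and B. A\c{c}{\i}kme\c{s}e, ``Deferred-decision trajectory optimization,'' arXiv:2502.06623, 2025.
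\bibitem{KS} V. I. Korobov and G. M. Sklyar, ``Time optimality and the power moment problem,'' \emph{Math. USSR-Sbornik}, vol. 62, no. 1, pp. 185--206, 1989.
\bibitem{Lynch} N. A. Lynch, \emph{Distributed Algorithms}. Morgan Kaufmann, 1996.
\bibitem{LiF} D.-H. Li and M. Fukushima, ``A derivative-free line search and global convergence of Broyden-like method for nonlinear equations,'' \emph{Optim. Methods Softw.}, vol. 13, pp. 181--201, 2000.
\bibitem{SSY} H. J. Sussmann, E. D. Sontag and Y. Yang, ``A general result on the stabilization of linear systems using bounded controls,'' \emph{IEEE Trans. Autom. Control}, vol. 39, no. 12, pp. 2411--2425, 1994.
\bibitem{Utkin} V. Utkin and J. Shi, ``Integral sliding mode in systems operating under uncertainty conditions,'' in \emph{Proc. 35th IEEE Conf. Decision and Control}, 1996, pp. 4591--4596.
\bibitem{PBGM} L. S. Pontryagin, V. G. Boltyanskii, R. V. Gamkrelidze and E. F. Mishchenko, \emph{The Mathematical Theory of Optimal Processes}. Interscience, 1962.
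\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\end{thebibliography}
\end{document}
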